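# The complexity of strongly monotone inclusions whose forward operator is Lipschitz only near the solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in(A+B)p$ in a real Hilbert space, where $A$ is monotone and $B$ is maximal monotone and $\delta$-strongly monotone. The operator $A$ is assumed to be $L$-Lipschitz on the ball of radius $r$ around the solution. Elsewhere it may be discontinuous and may grow arbitrarily fast. Let $L\ge\delta$ and $2\varepsilon\le r\le R$. We prove that, in infinite dimensions, the optimal deterministic number of evaluations of $A$ for reducing the distance to the solution from $R$ to $\varepsilon$ is of order
$$\frac{R^2}{r^2}+\frac L\delta\,\frac Rr+\frac L\delta\log\frac r\varepsilon .$$
For $r\le R/16$, the first two terms are also necessary for randomized methods, even on smooth operators. We then give a forward-backward-forward method without line search that uses none of $L,r,\delta$. If $A$ is bounded on bounded sets, its restarted version converges $R$-linearly. If, in addition, its step size cap is at least $1/L$ and its length parameter is of order $R$, it attains the bound above up to a polylogarithmic factor in the first term.

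**Keywords:** forward-backward-forward method; local Lipschitz continuity; adaptive step size; oracle complexity; $R$-linear rate

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone, and let $B:H\to2^H$ be maximal monotone. We are concerned with the problem
$$\text{find }p\in H\text{ such that }0\in(A+B)p.\tag{1.1}$$
Splitting methods access $A$ by evaluation and $B$ through its resolvent $J_\lambda=(I+\lambda B)^{-1}$. The standard one for Lipschitz continuous $A$ is Tseng's forward-backward-forward method [1],
$$v_n=J_{\lambda_n}(u_n-\lambda_nAu_n),\qquad u_{n+1}=v_n-\lambda_n(Av_n-Au_n).\tag{1.2}$$
Tseng chose $\lambda_n$ by a line search. Thong [2] used instead the explicit rule of Liu and Yang [3],
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u_n-v_n\|}{\|Au_n-Av_n\|},\ \lambda_n+\tau_n\Big\},\qquad\mu\in(0,1),\quad\tau_n\ge0,\quad\sum\tau_n<\infty.\tag{1.3}$$
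He proved that (1.2), and inertial and relaxed versions of it, converge $R$-linearly when $B$ is strongly monotone and $A$ is Lipschitz on all of $H$. The Lipschitz constant need not be known, but the hypothesis cannot be dropped: the method can diverge for $Ax=x^3$ (Remark 3.8).

Locally Lipschitz operators have been treated with backtracking [1, 4–6] and, when $B$ is a subdifferential, without it [7–9]. The complexity estimates that we know of involve a Lipschitz constant on a set containing all the iterates, or a global growth condition such as $(L_0,L_1)$-Lipschitz continuity [10]. For an operator with exponential nonlinearities, the former is exponential in the initial distance. In convex minimization, by contrast, the rate of the normalized subgradient method depends only on the growth of the objective near the minimizer [11]. That argument uses function values, which (1.1) does not have.

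Our purpose is to determine how much Lipschitz continuity is really needed in (1.1). We assume only that $A$ is $L$-Lipschitz on the ball of radius $r$ around $p$. Let $B$ be $\delta$-strongly monotone, let $\kappa=L/\delta\ge1$, and let $R\ge r$ bound the initial distance to $p$. We prove the following.

1. For $\varepsilon\le r/2$, an $\varepsilon$-accurate point can be found with $O(Q)$ evaluations of $A$, where
$$Q=\frac{R^2}{r^2}+\kappa\frac Rr+\kappa\log\frac r\varepsilon\tag{1.4}$$
(Theorem 3.1). The implied constant is absolute, so the behavior of $A$ outside the ball plays no role. This method uses the constants of the problem and may compute several resolvents per evaluation.

2. A relaxed forward-backward-forward method with explicit step sizes needs none of $L,r,\delta$, and uses one evaluation and one resolvent per iteration. Suppose that $A$ is bounded on bounded sets, that the step size cap is at least $1/L$, and that a length parameter is of order $R$. Then the method, with restarts, attains (1.4) up to a polylogarithmic factor in the first term (Theorem 3.5 and Corollary 3.6). If $A$ is Lipschitz on bounded sets, the method also converges weakly without strong monotonicity (Theorem 3.7).

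3. In infinite dimensions, every deterministic method needs $\Omega(Q)$ evaluations, even if $B=\delta I$ and $A$ is smooth and globally Lipschitz with an unspecified constant (Theorems 3.9 and 3.10).

The upper bounds rest on Lemma 2.3. Far from $p$, the operator $A$ is a rescaled copy of its restriction to the small ball, plus a remainder. Monotonicity forces this remainder to be controlled by $\langle Ax-Ap,x-p\rangle$, a term that the usual analysis of (1.2) discards. The rescaling costs a factor $R/r$, and the lower bound shows that this loss is real.

Section 2 contains the preliminaries and this lemma. Section 3 presents the two algorithms and the lower bounds, and Section 4 concludes.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball, $a_+=\max\{a,0\}$, and $a/0=+\infty$ for $a>0$. An operator $B$ is *$\delta$-strongly monotone* if $\langle u-v,x-y\rangle\ge\delta\|x-y\|^2$ whenever $u\in Bx$ and $v\in By$. The case $\delta=0$ is monotonicity. A sequence converges *$R$-linearly* if its distance to the limit is bounded by a geometric sequence with ratio less than one.

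**Lemma 2.1** ([12, Chapter 23]). *Let $B$ be maximal monotone. Then $J_\lambda$ and $2J_\lambda-I$ are nonexpansive. If $b\in Bx$, $a\in H$ and $\psi(\lambda)=\|x-J_\lambda(x-\lambda a)\|$, then $\psi(\lambda)/\lambda$ is nonincreasing and is at most $\|a+b\|$.*

**Lemma 2.2** (Debrunner–Flor [13], with Zorn's lemma). *A monotone map from a subset of $\mathbb R^d$ into a closed ball extends to a monotone map from $\mathbb R^d$ into the same ball.*

The next lemma refines the classical estimate for a monotone operator near an interior point of its domain [14], which uses only a bound on $\|A\|$ in a ball.

**Lemma 2.3.** *Let $A:H\to H$ be monotone and $L$-Lipschitz on $\mathbb B(0,r)$, with $A0=0$. Let $t\in(0,1]$ and $A_tx=A(tx)/t$. Then $A_t$ is $L$-Lipschitz on $\mathbb B(0,r/(2t))$. For $x,x'$ in this ball, $\|z\|\le r/2$ and $0<\sigma\le r/2$, we have*
$$\langle Ax-A_tx,z\rangle\le\langle Ax,x\rangle+\frac Lt\|z\|^2,\tag{2.1}$$
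$$\|Ax-Ax'\|\le L\|x-x'\|+\frac{\langle Ax,x\rangle+\langle Ax',x'\rangle}{\sigma}+\frac{2L\sigma}t.\tag{2.2}$$

*Proof.* The first assertion is clear. Put $y=tx+z\in\mathbb B(0,r)$. Then
$$x-y=(1-t)x-z=\frac{(1-t)y-z}{t}.$$
Monotonicity gives $\langle Ax,x-y\rangle\ge\langle Ay,x-y\rangle$ and $\langle Ay,y\rangle\ge0$. Hence
$$(1-t)\langle Ax,x\rangle-\langle Ax,z\rangle\ge-\frac1t\langle Ay,z\rangle\ge-\langle A_tx,z\rangle-\frac Lt\|z\|^2.$$
Since $\langle Ax,x\rangle\ge0$, this proves (2.1). Maximizing over $\|z\|=\sigma$ gives $\|Ax-A_tx\|\le\langle Ax,x\rangle/\sigma+L\sigma/t$, and (2.2) follows from the triangle inequality. □

## 3. Main results

We work under the following conditions.

**Condition 3.1.** The map $A:H\to H$ is monotone, $B:H\to2^H$ is maximal monotone, and (1.1) has a solution $p$.

**Condition 3.2.** The map $A$ is $L$-Lipschitz on $\mathbb B(p,r)$.

**Condition 3.3.** The operator $B$ is $\delta$-strongly monotone, with $0<\delta\le L$. We put $\kappa=L/\delta$.

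Both algorithms below commute with the substitution of $A(\cdot+p)-Ap$ for $A$ and $B(\cdot+p)+Ap$ for $B$. In the proofs of Sections 3.1 and 3.2 we therefore assume that
$$p=0,\qquad A0=0,\qquad0\in B0.\tag{3.1}$$

### 3.1. A reflected method with optimal complexity

The first algorithm is the reflected forward-backward method of Malitsky [15] and Cevher and Vũ [16], with a bound on the length of each step.

**Algorithm 3.1.**

**Initialization:** Take $u_0\in\operatorname{dom}B$ and $R\ge\max\{r,\|u_0-p\|\}$. Put $u_{-1}=u_0$ and $\lambda=r/(256LR)$.

**Step 1.** Put $y_n=2u_n-u_{n-1}$ and evaluate $Ay_n$.

**Step 2.** Put $u_{n+1}=J_{\lambda_n}(u_n-\lambda_nAy_n)$, where $\lambda_n$ is the first of $\lambda,\lambda/2,\lambda/4,\dots$ for which $\|u_{n+1}-u_n\|\le r/4$. Increase $n$ and return to Step 1.

Step 2 needs no further evaluation of $A$. By Lemma 2.1 it terminates, and
$$\lambda_n<\lambda\quad\Longrightarrow\quad\|u_{n+1}-u_n\|>r/8.\tag{3.2}$$

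**Theorem 3.1.** *Under Conditions 3.1–3.3, Algorithm 3.1 satisfies*
$$\|u_m-p\|\le R/2\qquad\text{for }m\ge1280\big(R^2/r^2+\kappa R/r\big).$$
*Restart it after each such halving, using $2^{-k}R$ and $\min\{r,2^{-k}R\}$ in place of $R$ and $r$ in stage $k$. Then, for $\varepsilon\le r/2$, it reaches $\mathbb B(p,\varepsilon)$ after $O(Q)$ evaluations of $A$, with an absolute implied constant.*

*Proof.* Put $t=r/(4R)$, $d_n=u_n-u_{n-1}$, $q_n=\langle A_tu_n,d_n\rangle$ and
$$P_n=\|u_n\|^2+\tfrac18\|d_n\|^2,\qquad\Gamma_n=P_n+2\lambda q_n.$$
Lemma 2.3 applies on $\mathbb B(0,2R)$, and $\lambda L/t=1/64$. If $\|u_n\|\le2R$, then
$$|\Gamma_n-P_n|\le\|u_n\|\|d_n\|/128\le P_n/64.\tag{3.3}$$

Suppose that $\|u_n\|\le3R/2$, so that $y_n,u_{n+1}\in\mathbb B(0,2R)$. Since $-d_{n+1}/\lambda_n-Ay_n\in Bu_{n+1}$, strong monotonicity gives
$$(1+2\lambda_n\delta)\|u_{n+1}\|^2-\|u_n\|^2+\|d_{n+1}\|^2\le-2\lambda_n\langle Ay_n,u_{n+1}\rangle.$$
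Apply (2.1) with $x=y_n$ and $z=y_n-u_{n+1}=d_n-d_{n+1}$. We obtain
$$\begin{aligned}-\langle Ay_n,u_{n+1}\rangle&\le\langle A_ty_n,d_n-d_{n+1}\rangle+\tfrac Lt\|z\|^2\\&\le q_n-q_{n+1}+L\|d_n\|^2+L\|z\|\|d_{n+1}\|+\tfrac Lt\|z\|^2\\&\le q_n-q_{n+1}+\tfrac{4L}t\big(\|d_n\|^2+\|d_{n+1}\|^2\big).\end{aligned}$$
Together, the last two displays yield
$$\Gamma_{n+1}\le\Gamma_n-\tfrac34\|d_{n+1}\|^2-2\lambda_n\delta\|u_{n+1}\|^2+2(\lambda-\lambda_n)(q_{n+1}-q_n).$$
We have $|q_n|,|q_{n+1}|\le LRr/2$, so the last term is at most $r^2/128$. It vanishes unless $\lambda_n<\lambda$, and in that case (3.2) bounds it by $\frac12\|d_{n+1}\|^2$. Thus
$$\Gamma_{n+1}\le\Gamma_n-\tfrac14\|d_{n+1}\|^2-2\lambda_n\delta\|u_{n+1}\|^2.\tag{3.4}$$
Since $\Gamma_0\le R^2$, induction with (3.3) shows that $\|u_n\|\le3R/2$ and (3.4) hold for all $n$.

If $\lambda_n<\lambda$, the decrease in (3.4) is at least $r^2/256$. Otherwise it is at least $2\min\{1,\lambda\delta\}P_{n+1}\ge\min\{1,\lambda\delta\}\Gamma_{n+1}$. So, as long as $\Gamma_{n+1}>R^2/5$, each iteration lowers $\Gamma_n$ by at least
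$$\min\Big\{\frac{r^2}{256},\frac{\lambda\delta R^2}5\Big\}\ge\frac{R^2}{1280(R^2/r^2+\kappa R/r)}.$$
Hence $\Gamma_m\le R^2/5$, and (3.3) gives $\|u_m\|\le R/2$.

The costs of the stages with $2^{-k}R>r$ are dominated by a geometric series with sum $O(R^2/r^2+\kappa R/r)$. At most $1+\log_2(r/\varepsilon)$ further stages are needed, and each costs $O(\kappa)$. □

### 3.2. An adaptive Tseng's method without line search

Outside $\mathbb B(p,r)$ the quotient in (1.3) can be arbitrarily small, and backtracking on it need not terminate. The next method allows a controlled loss $s_n^2$ at each iteration and chooses its relaxation parameter to match.

**Algorithm 3.2.**

**Initialization:** Take $u_0\in\operatorname{dom}B$, $b\in Bu_0$, a length $\omega>0$, a cap $\Lambda>0$ and $N\in\{1,2,4,\dots\}$. Put
$$v_{-1}=u_0,\qquad s_0=\omega,\qquad\lambda_0=\min\Big\{\Lambda,\frac{\omega}{\|Au_0+b\|}\Big\},\qquad\rho_n=\frac{\omega^2(N-n)_+}{N^2}.$$

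**Step 1.** Compute $v_n=J_{\lambda_n}(u_n-\lambda_nAv_{n-1})$, $w_n=u_n-v_n$ and $\Delta_n=Av_n-Av_{n-1}$.

**Step 2.** Compute
$$\gamma_n=\min\Big\{\lambda_n,\frac{s_n^2}{(s_n+2\|w_n\|)\|\Delta_n\|}\Big\},\qquad\theta_n=\frac{\gamma_n}{\lambda_n},$$
$$u_{n+1}=(1-\theta_n)u_n+\theta_n(v_n-\lambda_n\Delta_n).$$
Update
$$\lambda_{n+1}=\min\{2\gamma_n,\Lambda\},\qquad s_{n+1}^2=\tfrac12s_n^2+\tfrac18\theta_n\|w_n\|^2+\rho_n.$$
Increase $n$ and return to Step 1.

**Remark 3.2.** No step is rejected, since $\theta_n>0$, and the step size may double at any iteration until it reaches the cap. Reusing the previous evaluation goes back to Popov [17]; see also [4]. A constant relaxation parameter appears in [2, Algorithm 3.3]. Fixing the weight of an evaluation after seeing it is an idea of the golden ratio algorithm [7], and Lemma 3.4 is in the spirit of the step size estimates in [8]. The tolerance $\rho_n$ is akin to that of Nesterov's universal methods [18].

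With the normalization (3.1), put $V_n=\|u_n\|^2+4s_n^2$, $W_n=s_n+\|w_{n-1}\|$ and
$$g_n=s_n^2+\tfrac12\theta_n\|w_n\|^2+2\gamma_n\langle Av_n,v_n\rangle+2\delta\gamma_n\|v_n\|^2.$$

**Lemma 3.3.** *Let Condition 3.1 hold and let $B$ be $\delta$-strongly monotone with $\delta\ge0$. Then:*

*(i) $V_{n+1}\le V_n-g_n+4\rho_n$ and $g_n\ge\frac14\theta_n\min\{1,\delta\lambda_n\}V_n$.*

*(ii) $\|w_{n+1}\|^2\le\|w_n\|^2+6g_n$, and $\|v_n-v_{n-1}\|\le5W_n$ for $n\ge1$.*

*(iii) If $n\ge1$ and $\theta_n<1$, then $s_n^2\le7W_n\gamma_n\|\Delta_n\|$. If moreover $\|\Delta_n\|\le KW_n$, then*
$$\gamma_n\ge\frac{\theta_{n-1}}{105K},\qquad\theta_n\ge\frac1{210K\lambda_{n-1}}.$$

*Proof.* Put $b_n=w_n/\lambda_n-Av_{n-1}\in Bv_n$, $c_n=\gamma_n\|\Delta_n\|$ and
$$y_n=u_n-u_{n+1}=\theta_nw_n+\gamma_n\Delta_n=\gamma_n(Av_n+b_n).\tag{3.5}$$
The definition of $\gamma_n$ gives $c_n\le s_n$ and $c_n^2+2c_n\|w_n\|\le s_n^2$.

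(i) We have $\|w_n-y_n\|^2\le((1-\theta_n)\|w_n\|+c_n)^2\le(1-\theta_n)\|w_n\|^2+s_n^2$. Hence
$$\begin{aligned}\|u_{n+1}\|^2&=\|u_n\|^2-2\langle y_n,v_n\rangle+\|w_n-y_n\|^2-\|w_n\|^2\\&\le\|u_n\|^2-2\gamma_n\big(\langle Av_n,v_n\rangle+\delta\|v_n\|^2\big)-\theta_n\|w_n\|^2+s_n^2.\end{aligned}$$
Adding $4s_{n+1}^2$ proves the first inequality. The second follows from $\|u_n\|^2\le2\|w_n\|^2+2\|v_n\|^2$.

(ii) Write $\lambda_{n+1}=\alpha\gamma_n$, where $\alpha\in[1,2]$. The points $v_{n+1}$ and $v_n$ are the images under $J_{\lambda_{n+1}}$ of $u_{n+1}-\lambda_{n+1}Av_n$ and $v_n+\lambda_{n+1}b_n$. These arguments differ by $z=w_n-(1+\alpha)y_n$, and
$$\|z\|\le|1-(1+\alpha)\theta_n|\,\|w_n\|+(1+\alpha)c_n.$$
For $d=v_{n+1}-v_n$, Lemma 2.1 gives $\|d\|\le\|z\|$ and $\|2d-z\|\le\|z\|$. Since $2w_{n+1}=w_n+(\alpha-1)y_n-(2d-z)$, we get
$$\|w_{n+1}\|\le\max\{1,2\theta_n\}\|w_n\|+2c_n,\qquad\|d\|\le2\|w_n\|+3c_n.$$
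Squaring the first bound gives $\|w_{n+1}\|^2\le(1+3\theta_n)\|w_n\|^2+4s_n^2\le\|w_n\|^2+6g_n$. As $c_n\le\sqrt2s_{n+1}$, we also have $\|w_{n+1}\|\le3W_{n+1}$ and $\|d\|\le5W_{n+1}$.

(iii) If $\theta_n<1$, then $s_n^2=c_n(s_n+2\|w_n\|)\le7c_nW_n$. The other two bounds follow from $\theta_{n-1}W_n^2\le(1+\sqrt8)^2s_n^2\le15s_n^2$ and $\lambda_n\le2\theta_{n-1}\lambda_{n-1}$. □

Call an index $n$ *$\ell$-good* if $\theta_n\ge1/4$ and $\lambda_n>\ell/2$. If $\delta\ell\le1$, Lemma 3.3(i) shows that such an index satisfies
$$V_{n+1}\le(1-\delta\ell/32)V_n+4\rho_n.\tag{3.6}$$

**Lemma 3.4.** *Let $0<\ell\le\Lambda$, and let $I$ be a finite interval of indices starting at $i\ge1$. Suppose that there are $\beta_n\ge0$ with*
$$\log_2(1/\theta_n)\le\big(\log_2(\lambda_{n-1}/\ell)\big)_++\beta_n\qquad(n\in I).\tag{3.7}$$
*Then the number $P$ of $\ell$-good indices in $I$ satisfies*
$$6P\ge|I|-\sum_{n\in I}\beta_n-4\log_2\frac\Lambda\ell-\log_2\frac\Lambda{\lambda_i}.$$

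*Proof.* Put $a_n=\log_2(1/\theta_n)$, $x_n=\log_2(\lambda_n/\ell)$ and $X=\log_2(\Lambda/\ell)$, so that $x_{n+1}=\min\{X,x_n+1-a_n\}$. Put also $f_n=(x_n)_+\le X$ and $k_n=(f_n-f_{n+1})_+$.

If $n$ is good, then $x_{n+1}\ge x_n-a_n$ and $f_{n+1}\le f_n+1$. If it is not, then $a_n>2$ or $x_n\le-1$, and in both cases $x_{n+1}=x_n+1-a_n$ and $f_{n+1}\le f_n$. Summing over $I$ gives
$$|I|-P\le\sum_Ia_n+\log_2\frac\Lambda{\lambda_i},\qquad\sum_Ik_n\le P+X.$$

It remains to bound $a_n$. If $n$ is good, then $a_n\le2$. If $n$ is not good and $x_{n+1}\le0$, then $a_n\le f_{n-1}+\beta_n\le k_{n-1}+k_n+\beta_n$. If $n$ is not good and $x_{n+1}>0$, then $a_n>2$ and $k_n=a_n-1$, so $a_n\le2k_n$. Since $k_{i-1}\le X$, we obtain $\sum_Ia_n\le5P+4X+\sum_I\beta_n$, which proves the lemma. □

**Theorem 3.5.** *There are absolute constants $C,c>0$ with the following property. Let Conditions 3.1–3.3 hold with $L\ge1/\Lambda$, let $R\ge\max\{\omega,r,\|u_0-p\|\}$, and suppose that*
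$$G=\sup\{\|Ax-Ap\|:x\in\mathbb B(p,11R)\}<\infty.$$
*Put $\chi=R^2/\omega^2$ and*
$$h_0=\log_2\Big(\frac{2\chi R}{r}\,\Lambda\Big(L+\frac1{\lambda_0}+\frac GR\Big)\Big),\qquad N_0=C\chi^2\Big(h_0^4\frac{R^2}{r^2}+\kappa\frac Rr\Big).$$
*If $N\ge N_0$, then Algorithm 3.2 satisfies $\|u_n-p\|\le re^{-cn/\kappa}$ for all $n\ge2N$.*

*Proof.* Implied constants in this proof are absolute and independent of $C$. Note that $h_0\ge2$, and put $h=\lceil h_0+\log_2N\rceil$. If $N=K\chi^2h_0^4R^2/r^2$, then $K\ge C$ and $h\le(8+\log_2K)h_0$. Therefore
$$N\ge C_1\chi^2\big(h^4R^2/r^2+\kappa R/r\big),\tag{3.8}$$
where $C_1$ can be made as large as we wish by increasing $C$.

*Step 1: crude bounds.* We have $V_0\le5R^2$, $\sum\rho_n\le R^2$ and $\|w_0\|\le\omega$. Lemma 3.3 gives $V_n\le9R^2$, $\sum g_n\le9R^2$ and $\|w_n\|^2\le55R^2$. Hence $\|v_n\|\le11R$, $\|\Delta_n\|\le2G$ and $s_n+2\|w_n\|\le17R$.

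For $n\le N$ we have $s_n\ge\omega/N$. Since $\lambda_{n+1}\ge\gamma_n$, it follows that
$$\gamma_n\ge\min\Big\{\lambda_0,\frac R{34\chi N^2G}\Big\}\ge2^{-4h}\Lambda\qquad(n\le N).\tag{3.9}$$
An index with $\theta_n<1/4$ at least halves the step size. By (3.9), any $4h$ consecutive indices in $[0,N]$ therefore include some $j$ with $\theta_j\ge1/4$. For such $j$ we have $\|w_j\|^2\le8g_j$, and Lemma 3.3(ii) yields
$$\|w_n\|^2\le14(g_j+\dots+g_n)\qquad(n\ge j).\tag{3.10}$$

*Step 2: stages.* Put $R_k=2^{-k}R$ and $n_k=(1-2^{-k})N$, and let $k_*$ be the least $k$ with $R_k\le r/32$. We claim that
$$V_{n_k}\le32R_k^2\qquad(0\le k\le k_*).\tag{3.11}$$
This holds for $k=0$. Assume it for some $k\le k_*$, and put $m=n_{k+1}-n_k$ and $t=r/(64R_k)\le1$. By (3.8),
$$m\ge2^{-13}C_1\chi^2\big(h^4/t^2+\kappa/t\big).\tag{3.12}$$
The definition of $\rho_n$ gives $\sum_{n\ge n_k}\rho_n\le R_k^2$, and $s_n^2\ge\rho_n\ge R_k^2/(4\chi m)$ for $n_k\le n<n_{k+1}$. Hence $V_n\le36R_k^2$ for $n\ge n_k$, and $\sum_{n\ge n_k}g_n\le36R_k^2$. By (3.10),
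$$\|v_n\|\le32R_k=r/(2t)\qquad\text{for all }n\ge n_k+4h.\tag{3.13}$$

Let $I=\{n:n_k+4h<n<n_{k+1}\}$ and $z_n=(g_{n-1}+g_n)/s_n^2\ge1$. The bounds just obtained, with (3.10) applied on windows of length $4h$, give
$$\sum_Iz_n\le288\chi m,\qquad\sum_IW_n^2=O(hR_k^2).\tag{3.14}$$

*Step 3: a fixed fraction of each stage is good.* We verify (3.7) on $I$ with $\ell=t/(10^8\chi L)\le\Lambda$. If $\theta_n=1$, take $\beta_n=0$. Otherwise, $\gamma_n\le2\gamma_{n-1}$ and Lemma 3.3(iii) give
$$\langle Av_n,v_n\rangle+\langle Av_{n-1},v_{n-1}\rangle\le z_ns_n^2/\gamma_n\le7z_nW_n\|\Delta_n\|.$$

Suppose first that $z_nW_n\le r/28$. By (3.13) we may apply (2.2) with $\sigma=14z_nW_n$, and we get
$$\|\Delta_n\|\le5LW_n+\tfrac12\|\Delta_n\|+28(L/t)z_nW_n.$$
Thus $\|\Delta_n\|\le66(L/t)z_nW_n$, and Lemma 3.3(iii) gives
$$\frac1{\theta_n}\le13860\,\frac Lt\,z_n\lambda_{n-1}\le\frac{\lambda_{n-1}}\ell\cdot\frac{z_n}{2000\chi}.$$
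So (3.7) holds with $\beta_n=z_n/(2000\chi)$. By (3.14), these terms sum to at most $m/4$.

For the remaining indices, which satisfy $z_nW_n>r/28$, (3.9) allows us to take $\beta_n=4h$. By Hölder's inequality and (3.14), these terms sum to at most
$$4h\Big(\frac{28}r\Big)^{2/3}\Big(\sum_Iz_n\Big)^{2/3}\Big(\sum_IW_n^2\Big)^{1/3}=O\Big(m\Big(\frac{\chi^2h^4}{t^2m}\Big)^{1/3}\Big).$$
By (3.12), this is at most $m/4$ when $C_1$ is large.

Both logarithms in the conclusion of Lemma 3.4 are $O(h)$. Hence $6P\ge m/2-O(h)\ge m/3$. Using (3.6) at the good indices and Lemma 3.3(i) at the others, we find
$$V_{n_{k+1}}\le32R_k^2\exp(-m\delta\ell/576)+4R_k^2\le8R_k^2=32R_{k+1}^2.$$
The second inequality follows from (3.12) for large $C_1$. This proves (3.11).

*Step 4: the linear phase.* Taking $k=k_*$ in Step 2 gives $V_N\le r^2$ and $\|v_n\|\le r$ for $n\ge N-1$. Thus $\|\Delta_n\|\le5LW_n$ and $\rho_n=0$ for $n\ge N$. By Lemma 3.3(iii), (3.7) holds for these indices with $\ell=1/(1050L)$ and $\beta_n=0$.

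For $n\ge2N$, Lemma 3.4 now gives at least $(n-N-O(h))/6\ge n/24$ good indices in $[N,n)$. By (3.6), $V_n\le r^2e^{-2cn/\kappa}$ with an absolute $c>0$. □

The parameter $N$ is removed by doubling.

**Corollary 3.6.** *Run Algorithm 3.2 from the same initial data with $N=1,2,4,\dots$, for $2N$ iterations each time. Let $x_k$ be the final point of the last run completed within $k$ iterations in total. Under the assumptions of Theorem 3.5 on $A,B,L,R$ and $G$,*
$$\|x_k-p\|\le r\exp\Big(-\frac{ck}{4\kappa}\Big)\qquad\text{for all }k\ge8N_0.$$
*In particular, $x_k\to p$ $R$-linearly, and accuracy $\varepsilon\le r/2$ costs $O(N_0+\kappa\log(r/\varepsilon))$ evaluations and resolvents.*

*Proof.* The last completed run has $N>k/8$. Apply Theorem 3.5 with $n=2N$. □

The requirement $L\ge1/\Lambda$ can always be met by increasing $L$. Also, $G<\infty$ is automatic in finite dimensions, because everywhere defined monotone maps are locally bounded. The estimate holds for all admissible pairs $(r,L)$ at once, since the algorithm uses neither number.

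When $A$ is Lipschitz on bounded sets, no restarts are needed.

**Theorem 3.7.** *Let Condition 3.1 hold and let $A$ be Lipschitz on bounded sets. For every choice of $\omega$, $\Lambda$ and $N$, the sequence $\{u_n\}$ of Algorithm 3.2 converges weakly to a solution of (1.1). If $B$ is strongly monotone, it converges $R$-linearly.*

*Proof.* By Lemma 3.3(i) and (ii), $\sum g_n<\infty$ and $\{v_n\}$ is bounded. Since $s_n\to0$, part (i) also shows that $\|u_n-p\|$ converges for every solution $p$. By part (ii), $\|\Delta_n\|\le KW_n$ for some $K$ and all $n\ge1$. Part (iii) and $\gamma_{n-1}\le\lambda_n\le\Lambda$ then give $\inf\theta_n>0$ and $\inf\gamma_n>0$.

It follows that $w_n\to0$ and, by (3.5), that $Av_n+b_n\to0$. The operator $A+B$ is maximal monotone [12], so every weak cluster point of $\{u_n\}$ is a solution. Opial's lemma gives weak convergence. If $\delta>0$, part (i) shows that $V_n$ contracts by a fixed factor for $n\ge N$. □

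**Remark 3.8.** Theorem 3.7 fails for the method (1.2)–(1.3). Take $H=\mathbb R$, $Ax=x^3$ and $B=I$, and suppose that
$$a=\lambda_nu_n^2\ge\max\Big\{2+\lambda_1+\sum\tau_j,\ 1/\mu\Big\}.$$
Then $v_n=-ku_n$, where $k=(a-1)/(1+\lambda_n)\in[1,a)$. Hence $|u_{n+1}|\ge ak^3|u_n|\ge2|u_n|$ and $\lambda_{n+1}\ge\mu/(k^2u_n^2)$, so $\lambda_{n+1}u_{n+1}^2\ge a$. The iterates thus diverge from every sufficiently large starting point.

### 3.3. Lower bounds

In this section $H$ is infinite-dimensional. A *method with $n$ evaluations* knows $B$, $u_0$, $\delta$, $L$, $r$ and $R$. It evaluates $A$ at adaptively chosen points $x_1,\dots,x_n\in H$ and returns a point $x_{n+1}$. Its other operations are unrestricted.

At the points that the method queries, our hard operator is the gradient of a smoothed maximum function, as in [19, 20], with random directions as in [21]. Near the solution we use the saddle operator of a convex-concave function instead. This is what produces the term $\kappa R/r$.

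**Theorem 3.9.** *Let $B=\delta I$, $u_0=0$, $L\ge\delta>0$, $0<r\le R/16$ and*
$$1\le n\le\max\Big\{\frac{R^2}{64r^2},\ \frac{\kappa R}{5\cdot10^4\,r}\Big\}.$$
*For every randomized method with $n$ evaluations there is a $C^\infty$, globally Lipschitz operator $A$ satisfying Conditions 3.1–3.3, with $\|p\|\le R$, such that $\|x_{n+1}-p\|>R/2$ with probability at least $9/10$.*

*Proof.* By scaling, assume that $\delta=R=1$. We construct $A$ on a subspace $\mathbb R^d$ and compose it with the orthogonal projection onto that subspace. We may then replace each $x_i$ by its projection.

*Step 1: two pieces of the operator.* Let $e_0,\dots,e_n\in\mathbb R^d$ be orthonormal. Put $E=100\sqrt n$ and
$$p=\frac34e_0+\frac1{2\sqrt n}\sum_{j=1}^ne_j,\qquad g(x)=\max_{1\le j\le n}\Big(-E\langle e_j,x\rangle-\frac jn\Big),$$
$$f(x)=\max\{g(x),\,2E(\|x\|-4)\},\qquad F=(g+25)_+.$$
Then $\|p\|<1$ and $g(p)\le-50$, so $F$ vanishes on $\mathbb B(p,1/(4\sqrt n))$. The Moreau envelope
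$$\varphi(y)=\min_z\Big\{2F(z)+\frac{E^2}2\|z-y\|^2\Big\}$$
is convex and $2E$-Lipschitz, has an $E^2$-Lipschitz gradient, and satisfies $(2F-2)_+\le\varphi\le2F$.

Consider the disjoint sets
$$X=\{x:f(x)\ge-2,\ |\langle e_0,x\rangle|\le\tfrac14\}\cup\{x:\|x\|>8\},\qquad Y=\mathbb B(p,2r).$$
For $x\in X$, let $Tx$ be the gradient of one of the $n+1$ functions defining $f$ that is active at $x$. For $y\in Y$, put
$$Ty=a(y)\nabla\varphi(y)+\varphi(y)e_0-p,\qquad\text{where }a(x)=2r+\langle e_0,p-x\rangle.$$
On $Y$ we have $0\le a\le4r\le1/4$ and $\|Ty\|\le E/2+E/4+1\le E$.

If $n\le1/(64r^2)$, then $\varphi=0$ on $Y$ and $T$ is constant there. Otherwise $rE>12$, and the Lipschitz constant of $T$ on $Y$ is at most
$$4rE^2+4E\le5rE^2=5\cdot10^4\,rn\le L.$$

*Step 2: $T$ is monotone on $X\cup Y$.* On $X$ it is a selection of $\partial f$. For $y\in Y$ and any $x$, convexity of $\varphi$ and the identity $\langle e_0,x-y\rangle=a(y)-a(x)$ give
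$$\langle Ty+p,x-y\rangle\le a(y)\varphi(x)-a(x)\varphi(y).\tag{3.15}$$
The right side is antisymmetric in $(x,y)$, so $T$ is monotone on $Y$.

Now let $x\in X$ and $y\in Y$, so that $\|y\|\le9/8$. If $Tx=2Ex/\|x\|$, then $\|x\|\ge3.99$ and
$$\langle Tx-Ty,x-y\rangle\ge2E(\|x\|-\|y\|)-E(\|x\|+\|y\|)>0.$$
If $Tx=-Ee_j$, then $g(x)=f(x)\ge-2$, which forces $\|x\|<8$. Therefore $a(x)\ge1/2$, $F(x)\ge23$ and $Tx\in\partial F(x)$. By (3.15),
$$\begin{aligned}\langle Tx-Ty,x-y\rangle&\ge F(x)-F(y)-\tfrac14\varphi(x)+\tfrac12\varphi(y)+\langle p,x-y\rangle\\&\ge\tfrac12F(x)-1-10>0.\end{aligned}$$

*Step 3: extension and smoothing.* By Lemma 2.2, $T$ extends to a bounded monotone map on $\mathbb R^d$. Such a map is continuous almost everywhere, and hence measurable. Put $\eta=\min\{r,1/(4nE)\}$ and $A=T*\zeta$, where $\zeta$ is a smooth probability density supported in $\mathbb B(0,\eta)$.

The operator $A$ is monotone, $C^\infty$ and globally Lipschitz, and it is $L$-Lipschitz on $\mathbb B(p,r)$. Since $T=-p$ on $\mathbb B(p,\eta)$, we have $Ap+p=0$.

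*Step 4: the method does not find $e_0$.* Choose the orthonormal system uniformly at random. Define $f_i$ like $f$, using only the indices $j\le i$. Consider the auxiliary run in which the $i$-th query is answered by $(\nabla f_i*\zeta)(x_i)$.

In this run, $x_i$ depends only on the random seed and $e_1,\dots,e_{i-1}$. Given these, for $j=0$ and for $j\ge i$, the expectation of $\langle e_j,x_i\rangle^2$ is at most $\|x_i\|^2/(d-n)$. For large $d$, Markov's inequality shows that with probability at least $9/10$,
$$|\langle e_j,x_i\rangle|\le\eta\quad\text{whenever }i\le n+1,\ \|x_i\|\le9,\ j\in\{0\}\cup\{i,\dots,n\}.\tag{3.16}$$

Assume (3.16) and let $i\le n$. If $\|x_i\|\le9$, then on $\mathbb B(x_i,\eta)$ the $i$-th affine function is at least $-2$ and dominates all later ones, because $4E\eta\le1/n$. If $\|x_i\|>9$, the radial function dominates all the others on this ball. In both cases $\mathbb B(x_i,\eta)\subset X$ and $f=f_i$ on the ball, so the answer given equals $Ax_i$.

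The auxiliary run is therefore the true run. Its output satisfies $\|x_{n+1}\|>9$ or $\langle e_0,p-x_{n+1}\rangle\ge3/4-\eta$, and hence $\|x_{n+1}-p\|>1/2$. By Fubini's theorem, some fixed orthonormal system satisfies (3.16) with probability at least $9/10$ over the seed. □

**Theorem 3.10.** *Let $H$ be infinite-dimensional, $L\ge\delta>0$ and $0<2\varepsilon\le r\le R$. Let $n_*$ be the least $n$ for which a deterministic method with $n$ evaluations reaches $\mathbb B(p,\varepsilon)$ on every problem satisfying Conditions 3.1–3.3, from every $u_0\in\operatorname{dom}B\cap\mathbb B(p,R)$. Then $cQ\le n_*\le CQ$, with absolute constants $c,C>0$. The lower bound already holds for $B=\delta I$ and smooth, globally Lipschitz $A$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $B=\delta I$ and $u_0=0$.

We first use the classical linear chain; compare [19, 22]. For an orthonormal sequence $\{e_j\}_{j\ge1}$, the operator
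$$Ax=\frac L2\sum_{j\ge1}\big(\langle x,e_{j+1}\rangle e_j-\langle x,e_j\rangle e_{j+1}\big)-\beta e_1$$
is monotone and $L$-Lipschitz. Put $q=\exp(-\operatorname{arsinh}(1/\kappa))$. For a suitable $\beta$, the solution is $p=R\sqrt{1-q^2}\sum_jq^{j-1}e_j$, which has norm $R$.

Choose each $e_j$ orthogonal to all $x_i$ with $i\le j$. This can be done during the run, because $Ax_i$ then depends only on $e_1,\dots,e_i$. We get $\|x_{n+1}-p\|\ge Rq^n\ge Re^{-n/\kappa}$, so $n_*\ge\kappa\log(R/\varepsilon)$.

If $r>R/16$, this is already $\Omega(Q)$. Otherwise Theorem 3.9 supplies the other two terms of $Q$. □

## 4. Conclusions

For strongly monotone $B$, linear convergence in (1.1) requires Lipschitz continuity of $A$ only near the solution. In infinite dimensions, the deterministic cost in evaluations of $A$ is given by (1.4), up to absolute constants that we have not optimized.

When $A$ is bounded on bounded sets, the restarted Algorithm 3.2 converges $R$-linearly without a line search and without knowing $L$, $r$ or $\delta$. The size of $A$ away from the solution enters its bound only through a logarithm. We do not know whether the factors $h_0^4$ and $\chi^2$ in Theorem 3.5 can be removed for a method of this kind.
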